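\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{clm}[thm]{Claim}

\newcommand\cC{{\mathcal C}}
\newcommand\cD{{\mathcal D}}
\newcommand\cE{{\mathcal E}}
\newcommand\cG{{\mathcal G}}
\newcommand\cK{{\mathcal K}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\eps{\varepsilon}

\title{Smart elements without a Questioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In group testing with smart elements, one of $n$ elements is defective, the answer to a test is heard only by its members, and every element has to identify the defective. Gerbner and Vizer showed that the non-adaptive optimum is $(1+o(1))\log_{3/2}n$ tests. Their adaptive algorithms rely on a Questioner who hears all the answers.

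We ask what adaptivity is worth when there is no Questioner, and each element decides which tests to join from the answers it has heard. We consider deterministic, error-free protocols with a timetable fixed in advance. For every fixed $k$ we prove that the optimal number of tests in $k$ rounds is
$$\frac{\log_2 n}{\log_2\left(1+2^{-1/k}\right)}+O(\log\log n),$$
and that with no restriction on the number of rounds it is
$$\log_2 n+\Theta\left((\log n)^{1/3}(\log\log n)^{2/3}\right).$$
We determine the constant of the last term within a factor of $2.09$, and the order of the excess over $\log_2 n$ for every number of rounds.
\end{abstract}

\section{Introduction}

\subsection{Classical model, smart elements}

In the simplest problem of combinatorial group testing, an unknown element $d$ of $[n]=\{1,\dots,n\}$ is \textit{defective}. A \textit{test} is a subset of $[n]$, and its answer is YES if it contains $d$ and NO otherwise. A Questioner who hears all the answers finds $d$ with $\lceil\log n\rceil$ tests, whether or not he may adapt the tests to earlier answers. Throughout, $\log$ has base $2$.

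Motivated by work of Tapolcai et al.~\cite{TRHGHS} on failure localization in optical networks, Gerbner and Vizer \cite{GV} studied \textit{smart} elements, which hear the answers to the tests that contain them. Their Model 2 requires every element to identify the defective. They showed that the duals of its non-adaptive solutions are essentially the complements of cancellative families. By theorems of Frankl and F\"uredi \cite{FF} and Tolhuizen \cite{T}, the optimal number of tests is therefore $(1+o(1))\log_{3/2}n\approx1.7095\log n$.

In the non-adaptive model the Questioner can be dispensed with, since the tests can be agreed on beforehand. For the adaptive model, Gerbner and Vizer point out a difficulty: the elements have heard different things, so none of them is the obvious one to choose the next test. They leave the choice to a Questioner, who can then solve the problem with $\lceil\log n\rceil+2$ tests. The adaptive algorithms for several defectives in \cite{GV2} are also run by a Questioner.

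\subsection{New feature of the elements}

There is another way around this difficulty. Nobody has to choose the whole test, because each element can decide about its own membership.

\begin{defn}\label{protocol}
A \textbf{timetable} with $m$ tests is a partition of $[m]$ into consecutive non-empty intervals $R_1,\dots,R_k$, called \textbf{rounds}. A \textbf{protocol} consists of a timetable and a deterministic rule for each element. These are fixed in advance and known to all, and are used as follows.

\vspace{1mm}
$\bullet_1$ At the start of a round, each element selects the tests of that round that it joins. The choice may depend on the answers it heard in earlier rounds.

\vspace{1mm}
$\bullet_2$ A test is answered YES if and only if the defective joined it. At the end of the round, the answer is heard by the elements that joined the test.

\vspace{1mm}
$\bullet_3$ The elements receive no other information. They do not see who else joined a test, and the defective is not told that it is defective.
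\end{defn}

A protocol \textbf{solves} the problem if it has the following property.

\vspace{2mm}
\textbf{Property:} whichever element is defective, every element can name it at the end.
\vspace{2mm}

Let $T_k(n)$ be the least number of tests in a solution with at most $k$ rounds, and let $T(n)=\min_kT_k(n)$. Thus $T_1(n)$ is the optimum in Model 2 of \cite{GV}.

\subsection{Results and related work}

Put
$$\lambda_k=1+2^{-1/k}\qquad\textrm{and}\qquad\Phi(m)=m^{1/3}(\log m)^{2/3}.$$
We show that $T_k(n)=\log_{\lambda_k}n+O(\log\log n)$ for every fixed $k$ (Theorem \ref{rounds}). The base $3/2$ of the non-adaptive problem is the first member of this sequence. For $k=1,2,3,4$ the coefficient of $\log n$ is about $1.710$, $1.296$, $1.186$ and $1.136$, and every further round lowers it.

With arbitrarily many rounds the coefficient becomes $1$, but a second term remains. For large $n$ we prove
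$$0.84\,\Phi(\log n)\le T(n)-\log n\le1.75\,\Phi(\log n)$$
(Theorem \ref{adaptive}). This term is the cost of having no Questioner: with one, $\lceil\log n\rceil+1$ tests suffice even if the elements cannot see who else is in a test (Proposition \ref{questioner}). Together the two theorems, and the construction behind the second, give the order of $T_k(n)-\log n$ for all $k$ (Corollary \ref{allk}).

We are not aware of earlier work on this problem for $k\ge2$. Agents that choose their own tests appear in the game-theoretic model of Chionas, Kowalski and Krysta \cite{CKK}, but there the feedback reaches all the agents.

Several of our tools are borrowed. Both constructions use Tolhuizen's idea of passing to a coset of a linear code, and the lower bound for $k$ rounds applies the Frankl--F\"uredi bound inside one round. The main new ingredient is a Sperner-type theorem for traces on initial segments (Theorem \ref{thin}). Its proof builds on the chain partitions of de Bruijn, Tengbergen and Kruyswijk \cite{BTK}. Averaging over permuted chain partitions is a known method for counting comparable pairs, see e.g.\ \cite{DGKS}. The balance that produces the exponent $1/3$ resembles the one for branching random walks kept near a barrier \cite{FZ}, although we use no result from that theory.

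\vspace{3mm}

\textbf{Structure of the paper.} Section 2 collects the tools from finite set theory. Section 3 translates protocols into set families. Section 4 deals with a bounded number of rounds, and Section 5 with the fully adaptive case. Open problems are listed in Section 6.

\section{Finite set theory background}

For $\cD\subseteq2^{[m]}$ and $0\le s\le m$ we write $\cD|_s=\{D\cap[s]:D\in\cD\}$, where $[0]=\emptyset$.

\begin{defn} A family $\cG\subseteq2^{[\ell]}$ is

\vspace{1mm}
$\bullet_1$ \textbf{intersection cancellative} if $X\cap Y\ne X\cap Z$ whenever $X,Y,Z\in\cG$ and $Y\ne Z$ (here $X$ may equal $Y$ or $Z$);

\vspace{1mm}
$\bullet_2$ a \textbf{symmetric chain} if it is totally ordered by inclusion and the sizes of its members are $i,i+1,\dots,\ell-i$ for some $i$;

\vspace{1mm}
$\bullet_3$ \textbf{$\Delta$-thin} if for every $0\le s\le\ell$, each member of $\cG|_s$ is contained in at most $\Delta$ members of $\cG|_s$.
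\end{defn}

\subsubsection*{Known results used in the proofs}

\noindent$\bullet$ We need the Frankl--F\"uredi bound in the following form. We include its short proof.

\begin{lemma}[Frankl, F\"uredi \cite{FF}]\label{ff}
Let $\cG\subseteq2^{[\ell]}$ be intersection cancellative.

a) If some member has size at most $\ell/2$, then $|\cG|\le2^{\ell/2}$.

b) If all members have size $\ell-q$, where $2q\le\ell$, then $|\cG|\le(\ell+1)2^{-q}\binom{\ell}{q}$.
\end{lemma}

\begin{proof}
The members have distinct traces on any fixed member, which gives a). For b), let $S$ be a uniformly random $2q$-subset of $[\ell]$. The members that contain $[\ell]\setminus S$ induce an intersection cancellative family of $q$-subsets of $S$. By a) there are at most $2^q$ of them. Their expected number is $|\cG|\binom{2q}{q}/\binom{\ell}{q}$, and $\binom{2q}{q}\ge4^q/(\ell+1)$.
\end{proof}

\noindent$\bullet$ The next theorem is the classical one on chain partitions.

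\begin{thm}[de Bruijn, Tengbergen, Kruyswijk \cite{BTK}]\label{btk}
The family $2^{[b]}$ can be partitioned into symmetric chains. The product of two chains with $a$ and $p$ members can be partitioned into chains with $|a-p|+1,\ |a-p|+3,\ \dots,\ a+p-1$ members.
\end{thm}

\noindent$\bullet$ We also use a standard tail estimate.

\begin{fact}[Hoeffding \cite{H}]\label{tail}
If $\sigma$ is a sum of $b$ independent uniformly random signs and $y\ge0$, then $\Pr(\sigma\ge y)\le\exp(-y^2/(2b))$.
\end{fact}

\section{General observations about the model}

Fix a timetable, and write $R_{<t}$ and $R_{>t}$ for the unions of the rounds before and after $R_t$.

\begin{defn}\label{conflict}
A \textbf{conflict} in $\cC\subseteq2^{[m]}$ is a quadruple $(X,Y,Z,t)$, where $X,Y,Z\in\cC$, $Y\ne Z$ and $t$ is the index of a round, such that

\vspace{1mm}
$\circ_1$ $X\cap R_{<t}\subseteq Y\cap Z$,

$\circ_2$ $X\cap Y\cap R_t=X\cap Z\cap R_t$,

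$\circ_3$ $Y\cap R_{>t}=Z\cap R_{>t}$.
\end{defn}

For a single round, the conflict-free families are exactly the intersection cancellative ones. The next theorem therefore extends the characterization of Model 2 in \cite{GV}.

\begin{thm}\label{char}
There is a solution for $n$ elements with a given timetable if and only if there is a conflict-free family of $n$ sets for that timetable.
\end{thm}

\begin{proof}
Take a solution. Let $C_x\subseteq[m]$ be the set of tests that $x$ joins if it hears only YES. The defective $d$ does hear only YES, so the tests answered YES are exactly those in $C_d$. In particular the sets $C_x$ are distinct.

Suppose that $(C_x,C_y,C_z,t)$ is a conflict, and compare the cases $d=y$ and $d=z$. By $\circ_1$, in both cases $x$ hears only YES before round $t$, and so it joins the tests in $C_x\cap R_t$. By $\circ_2$ it hears the same in round $t$. By $\circ_3$ all later answers agree, so $x$ keeps making the same choices and hearing the same answers. Thus $x$ cannot tell the two cases apart, a contradiction.

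Conversely, let $\{C_x:x\in[n]\}$ be a conflict-free family of $n$ sets. Let $x$ join the tests in $C_x$ until the end of the first round in which it hears a NO, and join every test after that. Again the tests answered YES are those in $C_d$. Suppose that $x$ hears the same for $d=y$ and for $d=z$, where $y\ne z$. Let $t$ be the first round in which it hears a NO, or the last round if there is none. Then $(C_x,C_y,C_z,t)$ is a conflict.
\end{proof}

Let $N_k(m)$ be the largest size of a conflict-free family in $2^{[m]}$, over all timetables with at most $k$ rounds, and let $N(m)=\max_kN_k(m)$. Subfamilies of conflict-free families are conflict-free, so for $n\ge2$ we have
$$T_k(n)=\min\{m:N_k(m)\ge n\}.$$
Any protocol can be run one test at a time. Hence $N(m)$ is attained by the timetable in which every round is a single test.

\begin{rem}
If $C_x\subseteq C_y$, then $x$ hears only YES both for $d=x$ and for $d=y$. So if the elements only have to learn their own status (Model 1 of \cite{GV}), the sets $C_x$ must still form a Sperner family. This is also sufficient in one round, so in that model adaptivity without a Questioner gains nothing.
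\end{rem}

The following lemma is the form of Tolhuizen's idea \cite{T} that we use in both constructions.

\begin{lemma}\label{coset}
Let $\cD\subseteq2^{[m]}$ and $\Gamma\ge1$. Suppose that for each $X\in\cD$, the conflicts $(X,Y,Z,t)$ in $\cD$ give at most $\Gamma$ different sets $Y\triangle Z$. Then $\cD$ has a conflict-free subfamily of size at least $|\cD|/(8\Gamma)$.
\end{lemma}

\begin{proof}
Choose $r$ with $2\Gamma\le2^r<4\Gamma$. Identify sets with vectors, and take a uniformly random linear map $H:\mathbb F_2^m\to\mathbb F_2^r$. Call $X\in\cD$ good if $H(Y\triangle Z)\ne0$ for every conflict $(X,Y,Z,t)$ in $\cD$. Each $X$ is good with probability at least $1-\Gamma2^{-r}\ge1/2$. Fix $H$ for which at least half of the members are good. At least $|\cD|/2^{r+1}$ good members have the same image under $H$, and there is no conflict among them.
\end{proof}

The adaptive algorithm of \cite{GV} lets the elements see which sets are tested, which Definition \ref{protocol} forbids. We check that this difference is not responsible for our lower bounds.

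\begin{prop}\label{questioner}
Suppose that a Questioner who hears all the answers chooses the tests one by one, according to a public algorithm. Suppose that each element learns only which tests it was put in, and their answers. Then for $n\ge2$, every element can identify the defective after $m=\lceil\log n\rceil+1$ tests.
\end{prop}

\begin{proof}
Give the elements distinct sets $C_x\subseteq[m]$ of even size. As long as the earlier answers agree with $C_x$, the Questioner puts $x$ in test $t$ if and only if $t\in C_x$. Thus the tests answered YES are those in $C_d$.

For $x\ne d$ let $s=\min(C_x\triangle C_d)$. By parity, $s<m$. If $s\in C_x$, he puts $x$ in all tests after $s$. If $s\notin C_x$, he puts $x$ in test $s+1$ if and only if $s+1\notin C_x$, and then in all later tests.

In the first case $x$ recognizes $s$ from the NO in test $s$. In the second case it recognizes $s$ from the departure from $C_x$ in test $s+1$. Either way it learns $C_d\cap[s]$ and hears all but at most one of the later answers. Parity gives the missing one. The defective is the only element that meets neither a NO nor a departure.
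\end{proof}

\section{Bounded number of rounds}

\begin{thm}\label{rounds}
For all $k\ge1$ and all sufficiently large $n$,
$$\log_{\lambda_k}n-O(\log\log n)\le T_k(n)\le\log_{\lambda_k}n+O(k\log\log n).$$
The implied constants and the threshold for $n$ do not depend on $k$.
\end{thm}

In this section we write $\theta=2^{-1/k}$ and $\lambda=\lambda_k=1+\theta$. The theorem follows from two estimates for $N_k$.

\begin{lemma}\label{roundsupper}
For all $k,m\ge1$ we have $N_k(m)\le(m+1)^3\lambda^m$.
\end{lemma}

\begin{proof}
Let $\cC$ be conflict-free for a timetable with at most $k$ rounds, and put $\ell_s=|R_s|$. For $X\in\cC$ let
$$q_s(X)=\min\{|R_s\setminus X|,\ \ell_s/2\}.$$
Classify the members by the value $q=\max_sq_s(X)$ and by the first round $t$ that attains it. Since $2q\in\{0,\dots,m\}$, there are at most $m(m+1)$ classes. Fix one of them.

For each $s$, the members of the class have at most $\lambda^{\ell_s}\theta^{-q}$ different traces on $R_s$. Indeed, if $q<\ell_s/2$, then the number of traces is at most
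$$\sum_{i\le q}\binom{\ell_s}{i}\le\theta^{-q}\sum_i\binom{\ell_s}{i}\theta^i=\lambda^{\ell_s}\theta^{-q}.$$
If $q\ge\ell_s/2$, then $2\sqrt\theta\le\lambda$ gives $2^{\ell_s}\le\lambda^{\ell_s}\theta^{-\ell_s/2}\le\lambda^{\ell_s}\theta^{-q}$.

Now fix the traces on all rounds other than $R_t$. Any three members with these traces satisfy $\circ_1$ and $\circ_3$, so their traces on $R_t$ form an intersection cancellative family $\cG$. If $q=\ell_t/2$, then Lemma \ref{ff}a) gives $|\cG|\le2^{-q}2^{\ell_t}$. Otherwise Lemma \ref{ff}b) gives $|\cG|\le(m+1)2^{-q}\binom{\ell_t}{q}$. By the estimates above, in both cases
$$|\cG|\le(m+1)2^{-q}\lambda^{\ell_t}\theta^{-q}.$$
Hence the class has at most $(m+1)2^{-q}\lambda^m\theta^{-kq}=(m+1)\lambda^m$ members.
\end{proof}

\begin{lemma}\label{roundslower}
For all $k,\ell\ge1$ we have $N_k(k\ell)\ge\dfrac{\lambda^{k\ell}}{8k(\ell+1)^k}$.
\end{lemma}

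\begin{proof}
Take $k$ rounds of length $\ell$, and choose $q$ with $\binom{\ell}{q}\theta^q\ge\lambda^\ell/(\ell+1)$. Let $\cD$ consist of the sets that miss exactly $q$ tests of every round.

Let $(X,Y,Z,t)$ be a conflict in $\cD$. On each round before $R_t$, the traces of $X$, $Y$ and $Z$ have the same size, so by $\circ_1$ they coincide. With $\circ_2$ and $\circ_3$ this gives $Y\triangle Z\subseteq R_t\setminus X$. Thus Lemma \ref{coset} applies with $\Gamma=k2^q$, and
$$N_k(k\ell)\ge\frac{1}{8k}\binom{\ell}{q}^k2^{-q}=\frac1{8k}\left(\binom{\ell}{q}\theta^q\right)^k.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounds}]
Note that $3/2\le\lambda<2$. For the lower bound we may assume that $m=T_k(n)$ is at most $2\log n$. Then Lemma \ref{roundsupper} gives $\log n\le m\log\lambda+O(\log\log n)$.

For the upper bound let $\ell=\lceil\frac1k\log_\lambda n+2\log\log n\rceil$. Then $\lambda^{k\ell}\ge n(\log n)^{1.1k}$. On the other hand $8k(\ell+1)^k\le(8\ell+8)^k$, and $8\ell+8\le(\log n)^{1.1}$ for large $n$. By Lemma \ref{roundslower}, $T_k(n)\le k\ell$.
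\end{proof}

\section{Adaptive scenario}

We now allow any number of rounds. Let
$$c_1=\left(\frac{\pi^2}{24\ln2}\right)^{1/3}=0.840\ldots\qquad\textrm{and}\qquad c_2=\left(\frac{3\pi^2}{8\ln2}\right)^{1/3}=1.747\ldots$$

\begin{thm}\label{adaptive}
As $n\to\infty$,
$$(c_1-o(1))\,\Phi(\log n)\le T(n)-\log n\le(c_2+o(1))\,\Phi(\log n).$$
\end{thm}

\begin{cor}\label{allk}
As $n\to\infty$, uniformly in $k\ge1$, we have $T_k(n)=\log_{\lambda_k}n+O(\Phi(\log n))$ and
$$T_k(n)-\log n=\Theta\left(\frac{\log n}{k}+\Phi(\log n)\right).$$
In particular, the excess over $\log n$ has its smallest possible order if and only if the number of rounds allowed is $\Omega\big((\log n/\log\log n)^{2/3}\big)$.
\end{cor}

Here is the idea of the construction. An element that has heard a NO can listen to everything afterwards, so its only difficulty is with the YES answers that it missed earlier. Regard the sets $C_x$ as walks of length $m$, and keep them in a strip of width about $w$. Then an element misses fewer than $w$ YES answers before its first NO. The strip costs about $m/w^2$ bits, and recovering the missed answers costs about $w\log m$ bits. These balance at $\Phi(m)$.

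\begin{lemma}\label{strip}
As $m\to\infty$, uniformly in $k\ge1$,
$$\log N_k(m)\ge m-\frac{m}{2k}-(c_2+o(1))\Phi(m).$$
\end{lemma}

For the converse we show that no thin family does substantially better than a strip.

\begin{thm}\label{thin}
Let $0<\eps<1/4$, let $w$ be an integer that is sufficiently large in terms of $\eps$, and let $M\le w^{7/2}$. If $\cD\subseteq2^{[M]}$ is $w^{(1-\eps)w}$-thin, then
$$|\cD|\le w^2\,2^M\exp\left(-(1-\eps)^2\frac{\pi^2M}{8w^2}\right).$$
\end{thm}

\begin{lemma}\label{converse}
As $m\to\infty$, we have $\log N(m)\le m-(c_1-o(1))\Phi(m)$.
\end{lemma}

\subsection{Proofs about the adaptive scenario}

\begin{proof}[Proof of Lemma \ref{strip}]
Use at most $k$ rounds, each of length at most $m/k+1$. Put
$$w=\left\lceil c_2(m/\log m)^{1/3}\right\rceil,\qquad L=2w^2\lceil\log w\rceil^2.$$
For $X\subseteq[m]$ let $h_X(s)=2|X\cap[s]|-s$. Let $\cD$ consist of the sets $X$ such that, for $0\le s\le m$, we have $|h_X(s)|<w$, and $h_X(s)=0$ whenever $L$ divides $s$.

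First we count these sets. Let $A$ be the adjacency matrix of the path on $\{-w+1,\dots,w-1\}$. The vector $v(a)=\cos(\pi a/(2w))$ is an eigenvector of $A$ with eigenvalue $\mu=2\cos(\pi/(2w))$. It satisfies $0<v(a)\le v(0)=1$ and $\|v\|^2=w$. Since $L$ is even, $A^L$ is positive semidefinite, and so $A^L(0,0)\ge\mu^L/w$. For the last, incomplete stretch we use
$$\sum_aA^j(0,a)\ge\sum_aA^j(0,a)v(a)=\mu^j.$$
Hence $|\cD|\ge\mu^mw^{-m/L}$, and
\begin{equation}\label{size}
\log|\cD|\ge m-(1+o(1))\frac{\pi^2m}{8w^2\ln2}=m-\left(\frac{c_2}{3}+o(1)\right)\Phi(m).
\end{equation}

Next let $(X,Y,Z,t)$ be a conflict in $\cD$. Write $R_{<t}=[s]$, and let $s_0$ be the largest multiple of $L$ with $s_0\le s$. The traces of $X$, $Y$ and $Z$ on $[s_0]$ have equal size, so by $\circ_1$ they coincide. Also by $\circ_1$,
$$|(Y\setminus X)\cap[s]|=\tfrac12\big(h_Y(s)-h_X(s)\big)<w,$$
and likewise for $Z$. So $(Y\triangle Z)\cap[s]$ is a subset of $[s]\setminus[s_0]$ with at most $2w$ elements.

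By $\circ_2$ and $\circ_3$, the rest of $Y\triangle Z$ lies in $R_t\setminus X$. This set has at most $|R_t|/2+w$ elements, because $|h_X|<w$ at both ends of the round. There are at most $m$ choices for $t$, so Lemma \ref{coset} applies with
$$\Gamma=m\,2^{(m/k+1)/2+w}\sum_{i\le2w}\binom{L}{i}.$$
The sum is at most $(eL/(2w))^{2w}$. Thus
$$\log\Gamma\le\frac m{2k}+(2+o(1))w\log w=\frac m{2k}+\left(\frac{2c_2}{3}+o(1)\right)\Phi(m).$$
Together with \eqref{size}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thin}]
Put
$$b=\lfloor w^{2-\eps/2}\rfloor,\qquad J=\lfloor M/b\rfloor,\qquad\beta=\frac{(1-\eps)\pi}{2w}.$$
We have to prove $|\cD|\le w^22^M\exp(-\beta^2M/2)$. Split $[Jb]$ into consecutive blocks $B_1,\dots,B_J$ of length $b$. Let $\cE_1$ consist of those members of $\cD|_{Jb}$ that have at most $2b/3$ elements in every block. By Fact \ref{tail},
\begin{equation}\label{typical}
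2^{-M}|\cD|\le2^{-Jb}\big|\cD|_{Jb}\big|\le2^{-Jb}|\cE_1|+J\exp(-b/18).
\end{equation}

Suppose that each $2^{B_i}$ is partitioned into symmetric chains. Call two subsets of $[jb]$ \textit{linked} if, for every $i\le j$, their traces on $B_i$ belong to the same chain of the partition. A \textit{linked chain} is a family of pairwise linked sets that is totally ordered by inclusion.

\begin{clm}\label{short}
There are such partitions, and a subfamily $\cE_2\subseteq\cE_1$ with $|\cE_2|\ge|\cE_1|/2$, such that for every $j\le J$ each linked chain in $\cE_2|_{jb}$ has at most $w$ members.
\end{clm}

\begin{proof}
In each block take a partition given by Theorem \ref{btk}, and apply a uniformly random permutation of the block, independently for different blocks.

Let $U\subseteq V$ be members of $\cE_1|_{jb}$ with $|V\setminus U|\ge w$. For $i\le j$ put
$$f_i=|(V\setminus U)\cap B_i|,\qquad f_i'=\min\{f_i,w\},\qquad z_i=|B_i\setminus V|\ge b/3.$$
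The set $U\cap B_i$ has $\binom{z_i+f_i}{f_i}$ supersets in $B_i$ with $f_i$ further elements. At most one of them lies on its chain, and by symmetry all are equally likely to do so. Moreover
$$\binom{z_i+f_i}{f_i}\ge\binom{z_i+f_i'}{f_i'}\ge\left(\frac{b}{3w}\right)^{f_i'}.$$
Since $\sum_if_i'\ge w$ and $b\ge3w$, the sets $U$ and $V$ are linked with probability at most $(3w/b)^w$.

Delete $E\in\cE_1$ if for some $j$ its trace $U=E\cap[jb]$ is linked to such a $V$. By thinness, $E$ is deleted with probability at most
$$Jw^{(1-\eps)w}(3w/b)^w\le J\big(4w^{-\eps/2}\big)^w\le1/2.$$
Fix partitions for which at least half of $\cE_1$ remains, and let $\cE_2$ be the remainder. In a linked chain with $w+1$ members, the smallest and the largest differ in at least $w$ elements. So no such chain occurs in $\cE_2|_{jb}$.
\end{proof}

We now build a chain partition of $\cE_2$ block by block, giving weight $g(a)$ to a chain with $a$ members. Here $g$ is the odd, non-decreasing function
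$$g(a)=\left\{\begin{array}{ll}\sin(\beta a)&\textrm{if }|a|\le w,\\ \mathrm{sgn}(a)\sin(\beta w)&\textrm{if }|a|>w.\end{array}\right.$$
Put $\Lambda=2^b\exp(-\beta^2b/2)(1+w^{-4})$.

\begin{clm}\label{weight}
For every integer $1\le a\le w$ we have $\sum_{S\subseteq[b]}g(a+2|S|-b)\le\Lambda g(a)$.
\end{clm}

\begin{proof}
Let $\sigma$ be a sum of $b$ independent uniformly random signs. If $|\sigma|\le\eps w$, then $-w\le a+\sigma\le(1+\eps)w$. The function $y\mapsto\sin(\beta y)$ is increasing on this interval, so $g(a+\sigma)\le\sin(\beta(a+\sigma))$. For other values of $\sigma$ the two sides differ by at most $2$. By Fact \ref{tail},
$$\mathbb E\,g(a+\sigma)\le\mathbb E\sin(\beta(a+\sigma))+4\exp\left(-\frac{\eps^2w^2}{2b}\right)=(\cos\beta)^bg(a)+4\exp\left(-\frac{\eps^2w^2}{2b}\right).$$
We have $\cos\beta\le\exp(-\beta^2/2)$. Since $w^2/b\ge w^{\eps/2}$, the last term is smaller than any fixed negative power of $w$. Also $g(a)\ge\sin\beta\ge1/(2w)$ and $\exp(-\beta^2b/2)\ge1/2$. So for large $w$ the last term is at most $w^{-4}\exp(-\beta^2b/2)g(a)$. Multiplying by $2^b$ gives the claim.
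\end{proof}

\begin{clm}\label{partition}
For $0\le j\le J$, the family $\cE_2|_{jb}$ can be partitioned into linked chains of total weight at most $\Lambda^jg(1)$.
\end{clm}

\begin{proof}
This is clear for $j=0$. Suppose that we have such a partition for some $j<J$. Every member of $\cE_2|_{(j+1)b}$ lies in exactly one of the families
$$\cK\times\cQ=\{U\cup S:U\in\cK,\ S\in\cQ\},$$
where $\cK$ is a chain of this partition and $\cQ$ is one of the symmetric chains of $2^{B_{j+1}}$. The members of $\cK\times\cQ$ are pairwise linked.

Let $a=|\cK|$ and $p=|\cQ|$. Theorem \ref{btk} splits $\cK\times\cQ$ into chains of total weight
$$g(|a-p|+1)+g(|a-p|+3)+\dots+g(a+p-1)=\sum_{S\in\cQ}g(a+2|S|-b).$$
To see the equality, note that the arguments on the right are $a-p+1,a-p+3,\dots,a+p-1$. If $a<p$, then the terms with arguments from $a-p+1$ to $p-a-1$ cancel, because $g$ is odd.

By Claim \ref{short} we have $a\le w$. So, summing over $\cQ$ and using Claim \ref{weight}, the chains obtained from $\cK$ have total weight at most $\Lambda g(a)$. Finally intersect all the new chains with $\cE_2|_{(j+1)b}$ and discard the empty ones. This does not increase the weight, as $g$ is non-decreasing and $g(0)=0$.
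\end{proof}

For $j=J$, each chain has at most $w$ members and weight at least $g(1)$. We have $(1+w^{-4})^J\le2$ and $\exp(\beta^2(M-Jb)/2)\le2$, so
$$|\cE_1|\le2|\cE_2|\le2w\Lambda^J\le8w\,2^{Jb}\exp(-\beta^2M/2).$$
Since $\beta^2M=O(w^{3/2})$ and $b\ge w^{15/8}-1$, the last term of \eqref{typical} is at most $\exp(-\beta^2M/2)$. Thus $2^{-M}|\cD|\le(8w+1)\exp(-\beta^2M/2)$, and Theorem \ref{thin} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{converse}]
Put $\rho(m)=m-\log N(m)\ge0$. Let $\cC\subseteq2^{[m]}$ be a conflict-free family of size $N(m)$ for the timetable of single tests.

\begin{clm}\label{recursion}
For every $1\le M<m$ there is a non-empty $(2m\,2^{\rho(m)})$-thin family $\cD\subseteq2^{[M]}$ with
$$\rho(m)\ge\rho(m-M)+M-\log|\cD|-1.$$
\end{clm}

\begin{proof}
For $U\subseteq[s]$ let
$$\cC_s(U)=\{C\setminus[s]:C\in\cC,\ C\cap[s]=U\}.$$
Delete $C$ from $\cC$ if $|\cC_s(C\cap[s])|<2^{-s}|\cC|/(2m)$ for some $1\le s\le M$. Each $s$ causes at most $|\cC|/(2m)$ deletions, so the remaining family $\cC'$ has at least $|\cC|/2$ members. Let $\cD=\cC'|_M$.

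Take $1\le s\le M$ and $U\in\cD|_s$, say $U=X\cap[s]$ with $X\in\cC'$. Let $V$ and $V'$ be different members of $\cD|_s$ that contain $U$. If some $W$ belonged to both $\cC_s(V)$ and $\cC_s(V')$, then $(X,V\cup W,V'\cup W,s)$ would be a conflict. So the families $\cC_s(V)$ with $U\subseteq V\in\cD|_s$ are pairwise disjoint. Each contains at least $2^{m-s-\rho(m)}/(2m)$ of the $2^{m-s}$ subsets of $[m]\setminus[s]$. Hence there are at most $2m\,2^{\rho(m)}$ of them, and $\cD$ is thin as required.

Each $\cC_M(U)$ is conflict-free on the last $m-M$ tests, because a conflict in it extends to one in $\cC$. Therefore $N(m)/2\le|\cC'|\le|\cD|\,N(m-M)$. Taking logarithms finishes the proof.
\end{proof}

Let $c=\liminf_{m\to\infty}\rho(m)/\Phi(m)$, which is finite by Lemma \ref{strip} with $k=m$. Fix $c'>c$, $0<\delta<1$ and $0<\eps<1/4$. Let $m$ tend to infinity along a sequence on which $\rho(m)/\Phi(m)\to c$, and put
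$$M=\lfloor\delta m\rfloor,\qquad w=\left\lceil\frac{3c'\,\Phi(m)}{(1-\eps)\log m}\right\rceil.$$
Then $w=m^{1/3+o(1)}$, so $M\le w^{7/2}$ for large $m$. Also $(1-\eps)w\log w=(c'+o(1))\Phi(m)$, which eventually exceeds $\rho(m)+\log(2m)$. So Theorem \ref{thin} applies to the family $\cD$ of Claim \ref{recursion}. Using $\Phi(m)^3=m(\log m)^2$, it gives
$$M-\log|\cD|\ge(1-\eps)^2\frac{\pi^2M}{8w^2\ln2}-2\log w=\left((1-\eps)^4\frac{\delta c_1^3}{3c'^2}+o(1)\right)\Phi(m).$$
By the definition of $c$ we have $\rho(m-M)\ge(c(1-\delta)^{1/3}-o(1))\Phi(m)$. Claim \ref{recursion} now yields
$$c\ge c(1-\delta)^{1/3}+(1-\eps)^4\frac{\delta c_1^3}{3c'^2}.$$
Subtract the first term on the right, divide by $\delta$, and let $\delta$ and $\eps$ tend to $0$. We obtain $c\,c'^2\ge c_1^3$. This holds for every $c'>c$, so $c\ge c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
For $m=T(n)$ we have $n\le N(m)$ and $m\ge\log n$, so the lower bound follows from Lemma \ref{converse}. For the upper bound fix $\eta>0$ and let $m=\lceil\log n+(c_2+\eta)\Phi(\log n)\rceil$. Then $\Phi(m)=(1+o(1))\Phi(\log n)$, and Lemma \ref{strip} with $k=m$ gives $N(m)\ge n$ for large $n$.
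\end{proof}

\begin{proof}[Proof of Corollary \ref{allk}]
The lower bound in the first formula is contained in Theorem \ref{rounds}. So is the upper bound when $k\le(\log n/\log\log n)^{1/3}$.

For larger $k$ we use $\log\lambda_k=1-\frac1{2k}+O(k^{-2})$. If $\log n\le m\le2\log n$, then $m/k^2=O(\Phi(\log n))$, and Lemma \ref{strip} gives
$$\log N_k(m)\ge m\log\lambda_k-O(\Phi(\log n)).$$
So $N_k(m)\ge n$ for some $m=\log_{\lambda_k}n+O(\Phi(\log n))$.

Since $\log_{\lambda_k}n-\log n=\Theta((\log n)/k)$, this also proves the upper bound in the second formula. For its lower bound, note that $T_k(n)-\log n$ is at least $\Omega((\log n)/k)-O(\log\log n)$ by Theorem \ref{rounds}, and at least $\Omega(\Phi(\log n))$ by Theorem \ref{adaptive}. Take the average of these two estimates.
\end{proof}

\section{Concluding remarks}

Several questions remain open.

\vspace{2mm}

$\bullet$ We do not know whether $(T(n)-\log n)/\Phi(\log n)$ converges. Our bounds differ by the factor $c_2/c_1=9^{1/3}$, and the proofs differ in two places. First, the construction pays about $2w\log w$ bits to correct $w$ errors in a stretch of length $w^{2+o(1)}$, while the converse charges only the packing cost $w\log w$. This is the usual gap between the Gilbert--Varshamov and Hamming bounds. Second, the converse allows the bits spent on staying in the strip to serve as check bits too, and the construction makes no such use of them.

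\vspace{1mm}

$\bullet$ For fixed $k$, Lemmas \ref{roundsupper} and \ref{roundslower} determine $N_k(m)$ up to a factor polynomial in $m$. What is the right power of $m$?

\vspace{1mm}

$\bullet$ In our constructions an element joins every test after the round of its first NO. It would be interesting to know the optimum when each element may join only a given fraction of the tests.

\vspace{1mm}

$\bullet$ With several defectives, a defective element hears only YES and cannot find the others. Following \cite{GV2}, one can ask instead that every non-defective element finds all the defectives. How many tests does this take in $k$ rounds without a Questioner?

\end{document}
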